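# Certifying and Enforcing Opacity of Distributed Discrete Event Systems from a Single Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the opacity of a distributed discrete event system can be guaranteed from the model of one component, the other components being arbitrary except for their event sets. Shared events may be unobservable. We give a necessary and sufficient local condition for current-state and initial-state opacity, and we classify all architectures by the decidability of this condition. An architecture induces an independence relation on the shared and observable events of the component. Apart from a trivial case, the condition is decidable exactly when this relation is transitive on distinct events. We also classify the enforcement of the current-state condition by a local supervisor that observes the whole component and is known to the intruder. Apart from the same trivial case, enforcement is decidable exactly when the relation is empty or there are at most two such events.

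## I. Introduction

A system is *opaque* if an intruder who observes some of its events can never be certain of a given secret [1], [2]. A recent overview for discrete event systems (DESs) is [3]. For a parallel composition of local DESs, verifying opacity is EXPSPACE-complete, and PSPACE-complete when all shared events are observable [4]. Compositional methods reduce the cost by abstracting the components before they are synchronized [5], [6]. Modular verification and enforcement for secrets attached to individual components appear in [7], [8].

Pruekprasert and Cai [9] proposed *local opacity verification*, which avoids composition altogether. They showed that if all shared events are observable and one component is opaque for the projection of the global secret, then the global system is opaque, whatever the other components are. They gave counterexamples for unobservable shared events and left enforcement for future work. This raises three questions. What exactly can one component guarantee about the global system? When can the guarantee be checked? When can one decide whether a local supervisor achieves it?

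We answer these questions for every architecture. Only the model of one component $G_1$ and the event sets are known. The other components are unrestricted, so they may block shared events. The private unobservable events of $G_1$ are not counted as part of the architecture.

From the event sets we compute three objects: the set $\Gamma$ of shared or observable events of $G_1$, the subset $O\subseteq\Gamma$ that the intruder sees or can be told about, and an independence relation on $\Gamma$. A *fork* consists of two distinct dependent events and a third event independent of both. Theorem 2 gives an exact local condition for current-state opacity (CSO) and initial-state opacity (ISO). Theorems 3 and 4 give the following classification for each fixed architecture.

| Architecture | Verification (CSO, ISO) | Enforcement (CSO) |
|---|---|---|
| $O=\emptyset$ | in P | in P |
| $O\ne\emptyset$, no independent pair | in PSPACE | in EXPTIME |
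| $O\ne\emptyset$, $\Gamma$ is one independent pair | in PSPACE | decidable |
| $O\ne\emptyset$, an independent pair, no fork, at least three events in $\Gamma$ | in PSPACE | undecidable |
| $O\ne\emptyset$, a fork | undecidable | undecidable |

In the last column, the supervisor observes all of $G_1$ and is known to the intruder.

Quantifying over unknown partners goes back to nondeducibility on strategies [10] and on compositions [11]. Trace theory and related techniques have given undecidability results in decentralized control [12], [13]. Our closest technical predecessor is the theorem of Aalbersberg and Hoogeboom [14] that equivalence of regular trace languages is decidable exactly for transitive independence relations. The fork condition is theirs, and the block decomposition in Lemma 3 is classical [14], [15]. For verification, we contribute the exact reduction from arbitrary environments to such a relation, together with lower bounds for the prefix order and prefix-closed languages that opacity produces. For enforcement, the case without independent pairs adapts the monolithic approach of [16]. The other cases need different arguments and give a different boundary.

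Section II defines the model, and Section III states the problems. Section IV derives the local condition. Sections V and VI classify verification and enforcement, and Section VII concludes.

## II. Distributed Discrete Event Systems

### A. Local and Global Systems

We use the model of [9]. A local DES is $G_i=(X_i,\Sigma_i,\delta_i,X_{\mathrm{in},i})$, with finite sets of states and events, a partial transition function, and a nonempty set of initial states. A *run* is a pair $(x,u)$ where $x$ is initial and the word $u$ can be executed from $x$.

Let $\Sigma=\Sigma_1\cup\dots\cup\Sigma_n$. For $K\subseteq\Sigma$, the projection $\pi_K$ erases the events outside $K$, and $\pi_i=\pi_{\Sigma_i}$. The global DES $\mathcal G=G_1\parallel\dots\parallel G_n$ has state set $\mathcal X=X_1\times\dots\times X_n$. A pair $(x,\alpha)$ is a run of $\mathcal G$ exactly when each $(x[i],\pi_i(\alpha))$ is a run of $G_i$. Its end state is the tuple of the local end states.

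### B. Architectures and Event Sequences

The intruder observes $\Sigma_{obs}\subseteq\Sigma$ through the projection $\pi_{obs}$. An event is *shared* if it belongs to at least two components. It is *internal* if it is neither shared nor observable.

The *architecture* is the tuple $(\Sigma_1,\dots,\Sigma_n,\Sigma_{obs})$ with the internal events of $G_1$ left out. Thus $G_1$ may use any finite set of internal events, which is how this model expresses nondeterministic choice.

We write $|u|_a$ for the number of occurrences of $a$ in $u$, and $\mathrm{Pref}(L)$ for the prefix closure of $L$.

## III. Problem Formulation

### A. Notions of Opacity

Let $\omega$ be the observation of some run of $\mathcal G$. Its *current estimate* is the set of end states of all runs with observation $\omega$. Its *initial estimate* is the set of their initial states.

**Definition 1.** $\mathcal G$ is CSO (*resp.* ISO) w.r.t. $\mathcal S\subseteq\mathcal X$ if no current (*resp.* initial) estimate is contained in $\mathcal S$.

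Let $s[i\leftarrow y]$ be the state $s$ with its $i$-th coordinate replaced by $y$. The *$i$-section* of $\mathcal S$ through $s$ is $\{y\in X_i : s[i\leftarrow y]\in\mathcal S\}$.

### B. Local Verification and Enforcement Problems

Let $\mathcal F$ be a nonempty, explicitly listed family of subsets of $X_1$.

**Definition 2.** $G_1$ *certifies* CSO (*resp.* ISO) for $\mathcal F$ if the following holds for all $G_2,\dots,G_n$ over the given event sets: $\mathcal G$ is CSO (*resp.* ISO) w.r.t. every $\mathcal S$ each of whose 1-sections lies in a member of $\mathcal F$. The *local verification problem* is to decide this, given $G_1$ and $\mathcal F$.

For $\mathcal F=\{S\}$, the admitted secrets are those whose projection to $X_1$ lies in $S$, as in [9]. Larger families describe secrets that relate several components.

Given controllable events $\Sigma_c\subseteq\Sigma_1$, a *supervisor* assigns to each run of $G_1$ a set of enabled events containing $\Sigma_1\setminus\Sigma_c$. The supervised component keeps only the runs that obey the supervisor. The intruder knows the supervisor, so estimates are formed from these runs.

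**Definition 3.** The *local enforcement problem* is to decide, given $G_1$, $\Sigma_c$ and $\mathcal F$, whether $G_1$ certifies CSO for $\mathcal F$ under some supervisor. We call such a supervisor a *solution*.

## IV. An Exact Local Condition for Opacity

### A. Shared Events and Coalitions

The *parties* are the components $2,\dots,n$ and the intruder, which is party $0$ with $\Sigma_0=\Sigma_{obs}$. An event outside $\Sigma_1$ is *external*. Link two parties if their event sets have an external event in common. The connected components of this graph are the *coalitions*.

For a coalition $C$, put $\Sigma_C=\bigcup_{j\in C}\Sigma_j$, and call $\Sigma_C\cap\Sigma_1$ the *view* of $C$. Let $O$ be the view of the intruder's coalition. The union $\Gamma$ of all views is the set of non-internal events of $G_1$. Put $U=\Gamma\setminus O$.

**Definition 4.** For $u,v\in\Sigma_1^*$, we say that $v$ *explains* $u$, written $v\sqsubseteq u$, if $\pi_O(v)=\pi_O(u)$ and $\pi_K(v)$ is a prefix of $\pi_K(u)$ for every view $K$. We write $v\equiv u$ if $\pi_K(v)=\pi_K(u)$ for every view $K$.

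The next two lemmas show that no environment can exclude an explanation, and that some environment excludes everything else.

**Lemma 1.** Let $\alpha\in\Sigma^*$ and $v\sqsubseteq\pi_1(\alpha)$. There is $\alpha'$ such that $\pi_1(\alpha')=v$, $\pi_{obs}(\alpha')=\pi_{obs}(\alpha)$, and $\pi_j(\alpha')$ is a prefix of $\pi_j(\alpha)$ for all $j\ge2$. If $v\equiv\pi_1(\alpha)$, we can have $\pi_j(\alpha')=\pi_j(\alpha)$ for all $j\geq 2$.

*Proof.* For each coalition $C$ with view $K$, choose a prefix $\beta_C$ of $\pi_{\Sigma_C}(\alpha)$ with $\pi_K(\beta_C)=\pi_K(v)$. Take the whole word whenever $\pi_K(v)=\pi_K(\alpha)$, which holds for the intruder's coalition.

Write $\beta_C=y_0a_1y_1\cdots a_my_m$, where $a_l\in K$ and the words $y_l$ consist of external events. Insert $y_0$ at the front of $v$, and insert $y_l$ after the $l$-th event of $v$ that belongs to $K$. Different coalitions have disjoint sets of external events. Doing this for all coalitions therefore gives a word $\alpha'$ with $\pi_1(\alpha')=v$ and $\pi_{\Sigma_C}(\alpha')=\beta_C$ for every $C$. The claims follow by projection. ∎

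**Lemma 2.** For every $u\in\Sigma_1^*$ there is $\alpha\in\Sigma^*$ with $\pi_1(\alpha)=u$ and the following property. If $\pi_{obs}(\alpha')=\pi_{obs}(\alpha)$ and $\pi_j(\alpha')$ is a prefix of $\pi_j(\alpha)$ for all $j\ge2$, then $\pi_1(\alpha')\sqsubseteq u$.

*Proof.* In each coalition $C$, choose a walk $j_0,e_1,j_1,\dots,e_l,j_l$, where $e_t$ is an external event in $\Sigma_{j_{t-1}}\cap\Sigma_{j_t}$. Require that, for all distinct $j,j'\in C$, some visit to $j$ precedes some visit to $j'$. Traversing a closed spanning walk twice achieves this. Put $z_C=e_1\cdots e_l$, and let $z$ be the concatenation of all $z_C$. For $u=a_1\cdots a_m$, set
$$\alpha=a_1z\,a_2z\cdots a_mz .$$

Let $\alpha'$ be as in the statement. For every event of a party, identify its $k$-th occurrence in $\alpha'$ with its $k$-th occurrence in $\alpha$. Write $g\to g'$ if the occurrence $g$ precedes $g'$ in $\alpha$ and both belong to the event set of one party. If $g\to g'$ and $g'$ occurs in $\alpha'$, then $g$ occurs before it in $\alpha'$, by the prefix assumption. The same follows for chains of arrows.

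Let $K$ be the view of $C$. Any two occurrences of events of $K$ in $\alpha$ are joined by an arrow, or by a chain through a copy of $z_C$ between them. Hence $\pi_K(\alpha')$ is a prefix of $\pi_K(u)$.

Finally, an occurrence of an event of $O$ is observable, or has a chain to an observable occurrence in the next copy of $z$. All observable occurrences appear in $\alpha'$. Thus $\pi_O(\alpha')=\pi_O(u)$. ∎

### B. Local Current-state and Initial-state Opacity

Let $u$ be the word of a run of $G_1$. Its *local current estimate* is the set of end states of all runs $(x,v)$ of $G_1$ with $v\sqsubseteq u$. Its *local initial estimate* is the set of their initial states. The local estimates of $G_i$ are defined in the same way, with coalitions computed relative to $\Sigma_i$.

The following results hold for CSO with current estimates and for ISO with initial estimates. They also hold for a supervised $G_1$, since the proofs use only that local runs are closed under prefixes.

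**Theorem 1.** Every estimate $Z$ of $\mathcal G$ contains a state $s$ with the following property. For each $i$, some local estimate $E_i$ of $G_i$ contains $s[i]$ and satisfies $s[i\leftarrow y]\in Z$ for all $y\in E_i$.

*Proof.* Among the runs with the observation that defines $Z$, choose $(x,\alpha)$ with the fewest occurrences of shared events. Let $E_i$ be the local estimate of $\pi_i(\alpha)$. By symmetry, it suffices to treat $i=1$.

Let $(x_1',v)$ be a run of $G_1$ with $v\sqsubseteq\pi_1(\alpha)$. Lemma 1 gives a global run $(x[1\leftarrow x_1'],\alpha')$ with the same observation. This proves the claim for initial estimates, with $s=x$.

For current estimates, let $s$ be the end state of $(x,\alpha)$. Every shared event belongs to some $\Sigma_j$ with $j\ge2$, so it occurs in $\alpha'$ at most as often as in $\alpha$. By minimality, it occurs equally often. Every event of $\Gamma$ is shared or observable, so $v\equiv\pi_1(\alpha)$. By Lemma 1, we may then choose $\alpha'$ with $\pi_j(\alpha')=\pi_j(\alpha)$ for all $j\ge2$. This run ends in $s[1\leftarrow y]$, where $y$ is the end state of $(x_1',v)$. ∎

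**Corollary 1.** Suppose that for every $s\in\mathcal S$ there is an $i$ such that no local estimate of $G_i$ containing $s[i]$ lies in the $i$-section of $\mathcal S$ through $s$. Then $\mathcal G$ is opaque w.r.t. $\mathcal S$.

*Proof.* An estimate $Z\subseteq\mathcal S$ would contradict Theorem 1. ∎

**Theorem 2.** $G_1$ certifies opacity for $\mathcal F$ if and only if no local estimate of $G_1$ is contained in a member of $\mathcal F$.

*Proof.* Sufficiency is Corollary 1 with $i=1$. Conversely, suppose that the local estimate of $u$ lies in $S\in\mathcal F$. Take $\alpha$ from Lemma 2. For $j\geq 2$, let $G_j$ be a single path labelled $\pi_j(\alpha)$. Then $\alpha$ is the word of a global run. By Lemma 2, the estimate of $\pi_{obs}(\alpha)$ lies in the admitted secret $S\times X_2\times\dots\times X_n$. ∎

**Remark 1.** If all shared events are observable, then $O=\Gamma=\Sigma_1\cap\Sigma_{obs}$, and local estimates are the usual ones. Sections lie in projections, so Corollary 1 contains the four theorems of [9] and extends them to every architecture.

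**Remark 2.** Let $\Sigma_1=\{a,h\}$, $\Sigma_2=\{h\}$ and $\Sigma_{obs}=\{a\}$. Let $G_1$ consist of two paths from its initial state: $ha$ ending in $s$, and $a$ ending in $t$. Alone, $G_1$ is CSO w.r.t. both $\{s\}$ and $\{t\}$. It certifies CSO for the secret $\{s\}$, since $a\sqsubseteq ha$. It does not do so for $\{t\}$, since $G_2$ may block $h$. If we give $G_2$ a private observable event, then $h\in O$, and the certificate for $\{s\}$ is lost as well.

## V. Decidability of Local Opacity Verification

Two events of $\Gamma$ are *dependent* if some view contains both, and *independent* otherwise. Swapping adjacent independent events preserves $\equiv$. If $a,b$ are dependent and $v\sqsubseteq u$, then $\pi_{\{a,b\}}(v)$ is a prefix of $\pi_{\{a,b\}}(u)$.

A *fork* is a triple $a,b,c$ of distinct events such that $a,b$ are dependent and $c$ is independent of both.

**Theorem 3.** The following statements hold for the local verification of both CSO and ISO.

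1. If $O=\emptyset$, the problem is in P.
2. For a fixed architecture without forks, it is in PSPACE. It is PSPACE-complete if, in addition, $O\ne\emptyset$ and two distinct events are dependent.
3. If an architecture without forks is part of the input, it is coNEXPTIME-complete.
4. For every fixed architecture with $O\ne\emptyset$ and a fork, it is undecidable, even when $|\mathcal F|=1$.

We use two known results. The Parikh image of a language is the set of letter-count vectors of its words.

**Fact A.** Inclusion between the Parikh images of two nondeterministic finite automata (NFAs) is in $\Pi_2^P$ over a fixed alphabet [17], and is coNEXPTIME-complete in general [18], [19].

**Fact B** ([20], [21]). Given an NFA with integer weights on its transitions, it is undecidable whether every word has an accepting run of total weight at most $0$.

### A. Upper Bounds

If $O=\emptyset$, a word of internal events explains every word. The local estimate of $\varepsilon$ is then contained in all the others, so it is the only one to be checked. This proves statement 1.

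If there is no fork, "equal or independent" is an equivalence relation on $\Gamma$. We call its equivalence classes *classes*. The *blocks* of a word in $\Gamma^*$ are its maximal factors over one class.

**Lemma 3.** Let $u,v\in\Gamma^*$.

1. $v\sqsubseteq u$ if and only if $vt\equiv u$ for some $t\in U^*$.
2. If there is no fork, then $v\equiv u$ if and only if $v$ is obtained from $u$ by permuting events within blocks.

*Proof.* Both "if" parts are immediate.

Suppose $v\sqsubseteq u$. Obtain $t$ from $u$ by deleting the first $|v|_a$ occurrences of every event $a$. Then $\pi_K(u)=\pi_K(v)\pi_K(t)$ for every view $K$. Taking $K=O$ shows that $t\in U^*$.

Suppose $v\equiv u$ and there is no fork. The two words have the same occurrences, and occurrences from different classes appear in the same order. The first block consists of the occurrences that are not preceded by one from another class. It therefore has the same occurrences in both words. Delete it and use induction. ∎

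For $S\in\mathcal F$, let $L_S$ be the set of words of runs that end outside $S$ (for CSO) or start outside $S$ (for ISO). Let $\mathcal A$ be an NFA for the $\Gamma$-projections of the words of all runs. Let $\mathcal B$ be an NFA for $\pi_\Gamma(L_S)U^*$. By Theorem 2 and Lemma 3, certification fails exactly when, for some $S$, a word accepted by $\mathcal A$ has no blockwise permutation accepted by $\mathcal B$.

Consider the graph with vertices $(p,E,\Lambda)$, where $p$ is a state of $\mathcal A$, $E$ is a set of states of $\mathcal B$, and $\Lambda$ is a class or $\bot$. There is an edge from $(p,E,\Lambda)$ to $(p',E',\Lambda')$ if $\Lambda'$ is a class different from $\Lambda$ and some nonempty word $y$ over $\Lambda'$ satisfies both of the following:

- $y$ leads $\mathcal A$ from $p$ to $p'$;
- no permutation of $y$ leads $\mathcal B$ from $E$ to a state outside $E'$.

A source has $p$ initial, $E$ the set of initial states, and $\Lambda=\bot$. A target has $p$ accepting and no accepting state in $E$.

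Along a path from a source, $E$ contains all states reached by blockwise permutations of the word read so far. For any given word, we can choose $E$ to be exactly this set. Hence a target is reachable exactly when certification fails for $S$.

Vertices have polynomial size, and each edge test is the failure of a Parikh inclusion between NFAs of polynomial size. For a fixed architecture, Fact A gives a nondeterministic polynomial-space search, and hence membership in PSPACE. In general, we guess an exponentially long path and run a NEXPTIME test for each edge. This proves the upper bounds in statements 2 and 3.

### B. Lower Bounds

Let $P,Q\subseteq\Gamma^*$ be nonempty prefix-closed languages given by NFAs. Form $G_1$ from two disjoint parts, each with one initial state, that generate $P$ and $Q$ after erasing internal events. Internal events resolve the nondeterminism. Let $S$ be the state set of the first part. By Theorem 2, for both CSO and ISO, $G_1$ certifies opacity for $\{S\}$ if and only if
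$$\text{every word of }P\text{ is explained by a word of }Q. \tag{1}$$

*Proof of statement 4.* Let $a,b,c$ be a fork. Take a weighted NFA over an alphabet $A$ with weights in $[-D,D]$. Encode the letters of $A\cup\{\#\}$ by distinct words $\langle\cdot\rangle$ of equal length over $\{a,b\}$. We construct $P$ and $Q$ so that (1) is equivalent to the property in Fact B.

*Case 1: $c\notin O$.* Choose $o\in O$ and put $\tau=\langle\#\rangle o$. Let $P_0$ and $Q_0$ consist, respectively, of the words
$$u_w=\langle w_1\rangle c^D\cdots\langle w_m\rangle c^D\,\tau
\qquad\text{and}\qquad
\langle w_1\rangle c^{D+e_1}\cdots\langle w_m\rangle c^{D+e_m}\,c^k\,\tau .$$
Here $w=w_1\cdots w_m\in A^*$, $k\ge0$, and $e_1,\dots,e_m$ are the weights along an accepting run on $w$. Put $P=\mathrm{Pref}(P_0)$ and $Q=\mathrm{Pref}(Q_0)\cup(P\setminus P_0)$. No word of $P_0$ is a proper prefix of another, so $Q$ is prefix-closed.

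Words of $P\setminus P_0$ explain themselves. If $w$ has an accepting run of weight at most $0$, we can choose $k$ to equalize the numbers of $c$'s. This gives a word of $Q_0$ equivalent to $u_w$.

Conversely, let $v\in Q$ explain $u_w$. We claim that $v$ includes the final $o$ of its suffix $\tau$. If $o\notin\{a,b\}$, this follows from $|v|_o=1$. If $o\in\{a,b\}$, the word $\pi_{\{a,b\}}(u_w)$ ends in $o$, and $\pi_{\{a,b\}}(v)$ is a prefix of it with as many $o$'s. The two projections are then equal, which gives the claim.

Thus $v\in Q_0$. The prefix condition on $\{a,b\}$ shows that $v$ encodes an accepting run on $w$. The inequality $|v|_c\le|u_w|_c$ shows that its weight is at most $0$.

*Case 2: $c\in O$.* Then $a,b\notin O$. We first arrange that all states are accepting and every state has a transition on every letter.

Add a letter $\flat$, two states *good* and *bad*, and a new initial state with weight-$0$ loops on the old letters. Each old accepting state goes to *good* on $\flat$ with weight $0$. The state *good* has weight-$0$ loops on all letters. Every state goes to *bad* on every letter with weight $1$. Now make all states accepting.

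If the old NFA has the property in Fact B, so does the new one. Conversely, for an old word $w$ and $j>D|w|$, a run of weight at most $0$ on $w\flat^j$ must visit *good*. It therefore begins with an old accepting run on $w$ of weight at most $0$. We use $A$, $D$ and $\langle\cdot\rangle$ for the new NFA from now on.

Let $P$ and $Q$ be the prefix closures of the sets of words
$$u_w=\langle w_1\rangle c^D\cdots\langle w_m\rangle c^D
\qquad\text{and}\qquad
\langle w_1\rangle c^{D-e_1}\cdots\langle w_m\rangle c^{D-e_m},$$
where $e_1,\dots,e_m$ are the weights along a run on $w$.

Suppose the property holds. Let $u\in P$, and let $w$ consist of the $m$ letters whose codes are complete in $u$. Then $|u|_c\le Dm$. A run on $w$ of weight at most $0$ gives a word of $Q$ with at least $Dm$ occurrences of $c$. A prefix of that word with exactly $|u|_c$ occurrences explains $u$.

Conversely, an explanation of $u_w$ has $Dm$ occurrences of $c$ and encodes a run on a prefix of $w$. Extend this run to all of $w$. The terms $D-e_l$ are nonnegative, so $Dm\le\sum_{l\le m}(D-e_l)$. The run has weight at most $0$. ∎

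*Proof of hardness in statements 2 and 3.* For statement 2, take distinct dependent events $a,b$ and use Case 1 with all weights and all occurrences of $c$ removed. Then (1) expresses NFA universality, which is PSPACE-hard.

For statement 3, let $L,L'$ be NFA languages over $A=\{c_2,\dots,c_n\}$. Put $\Sigma_1=A\cup\{o\}$, $\Sigma_j=\{c_j,o\}$ for $j\geq2$, and $\Sigma_{obs}=\{o\}$. There is no fork, and the classes are $A$ and $\{o\}$. For $P=A^*\cup Lo$ and $Q=A^*\cup L'o$, condition (1) says that the Parikh image of $L$ is contained in that of $L'$. Fact A completes the proof of Theorem 3. ∎

**Remark 3.** The architecture $\Sigma_1=\{a,b,c\}$, $\Sigma_2=\{a,b\}$, $\Sigma_{obs}=\{c\}$ already falls under statement 4. Failure of certification can be detected by enumerating environments. Hence, under statement 4, no proof system with mechanically checkable proofs is both sound and complete for certification. Also, the size of the smallest environment that reveals the secret has no computable bound.

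## VI. Decidability of Local Opacity Enforcement

**Theorem 4.** For a fixed architecture, the local enforcement problem is decidable if and only if $O=\emptyset$, or no two events of $\Gamma$ are independent, or $|\Gamma|\le2$. In the first two cases it is in P and in EXPTIME, respectively. In the undecidable cases, it remains undecidable when $|\mathcal F|=1$, whether or not supervisors are required to be finite-state.

If $O=\emptyset$, only the local estimate of $\varepsilon$ matters. This estimate is largest when nothing is disabled, so the problem is in P. We assume $O\ne\emptyset$ in the rest of this section.

### A. Architectures without Independent Events

All classes are singletons. By Lemma 3, $v\sqsubseteq u$ holds exactly when $\pi_\Gamma(u)\in\pi_\Gamma(v)U^*$.

For a supervisor and $w\in\Gamma^*$, let $Z_w$ be the set of end states of supervised runs with projection $w$. Call $w$ *critical* if it is empty or ends in an event of $O$. The local estimate of a run with projection $w$ contains the nonempty set $Z_{w_0}$, where $w_0$ is the longest critical prefix of $w$. It equals $Z_w$ if $w$ is critical. By Theorem 2, a supervisor is a solution exactly when $Z_w$ is *acceptable* for every critical $w$, meaning that it is empty or lies in no member of $\mathcal F$.

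Call $Z\supseteq Y$ a *completion* of $Y$ if it is closed under uncontrollable internal transitions and each of its states is reachable from $Y$ by internal transitions inside $Z$. An *$a$-successor* of $Z$ is a completion of some $Y\subseteq\delta_1(Z,a)$, where $Y=\delta_1(Z,a)$ is required if $a$ is uncontrollable.

Under any supervisor, $Z_\varepsilon$ is a completion of $X_{\mathrm{in},1}$, and $Z_{wa}$ is an $a$-successor of $Z_w$. Conversely, every such family is realized by enabling a transition exactly when its target lies in the set prescribed for the new projection. This follows by induction on $w$.

The problem is therefore a safety game on the subsets of $X_1$. The controller first chooses an acceptable completion of $X_{\mathrm{in},1}$. It then answers each event $a\in\Gamma$ with an $a$-successor, which must be acceptable if $a\in O$. This game can be solved in exponential time.

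### B. Undecidable Architectures

If there is a fork, take $\Sigma_c=\emptyset$ and apply Theorem 3. Assume now that there is no fork, there is an independent pair, and $|\Gamma|\ge3$.

**Lemma 4.** There are a morphism $\mu:\{1,2\}^*\to\Gamma^*$ and a nonempty word $\tau\in\Gamma^*$ with the following property. A prefix $v$ of $\mu(y')\tau$ explains $\mu(y)\tau$ if and only if $v=\mu(y')\tau$ and $y'$ is a permutation of $y$.

*Proof.* Put $u=\mu(y)\tau$. In both cases below, $\mu$ uses events of a single class, so the "if" part is immediate. We prove the converse.

*Case 1: there are at least two classes.* Choose distinct $c,d$ in one class, $b$ in another class, and any $o\in O$. Put $\mu(1)=c$, $\mu(2)=d$ and $\tau=bo$. Let $v\sqsubseteq u$.

If $o\notin\{c,d\}$, the equality $|v|_o=|u|_o$ forces $v=\mu(y')\tau$. Otherwise $b$ and $o$ are distinct and dependent. Since $\pi_{\{b,o\}}(u)$ ends in $o$, it equals $\pi_{\{b,o\}}(v)$, and again $v=\mu(y')\tau$. The projections to $\{b,c\}$ and $\{b,d\}$ now show that both words have equally many $c$'s, and equally many $d$'s, before the first $b$.

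*Case 2: there is one class.* Then $O=\{a\}$ for some $a$, and there are two further events $c,d$. Put $\mu(1)=ca$, $\mu(2)=da$ and $\tau=a$. The quantity $|v|_c+|v|_d-|v|_a$ is nonnegative on proper prefixes of $\mu(y')\tau$ and equals $-1$ on the whole word. If $v\sqsubseteq u$, then $|v|_a=|u|_a$, $|v|_c\le|u|_c$ and $|v|_d\le|u|_d$. The quantity is then at most $-1$. So $v$ is the whole word, and both inequalities are equalities. ∎

Take a deterministic two-counter machine with control states $0,\dots,\ell-1$, including two halting states, *accept* and *reject*. It starts with zero counters. No decidable set contains all machines that accept and none that reject, because two-counter machines effectively simulate Turing machines [22].

A *token* of the configuration $(q,i,j)$ is a word $\mu(y)\tau$ with $|y|_1=\ell i+q$ and $|y|_2=j$. Each outcome of an instruction is a rule
$$(q,\;i+i_0,\;j+j_0)\longrightarrow(q',\;i+i_1,\;j+j_1),$$
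where $i_0,i_1,j_0,j_1\in\{0,1\}$ are constants and $(i,j)$ ranges over $\mathbb N^2$, $\{0\}\times\mathbb N$ or $\mathbb N\times\{0\}$.

We build $G_1$ with one initial state and one controllable event, an internal event $go$. All choices are made by uncontrollable internal events. The component chooses one of the following branches.

- It generates a token of the initial configuration and stops in a secret state.
- It generates a token of an arbitrary accepting configuration and stops in a non-secret state.
- It chooses a rule, generates $\mu(1^{\ell i}2^j)$ for an arbitrary $(i,j)$ in the range of the rule, and waits for $go$. After $go$, it either completes a token of the source configuration and stops in a non-secret state, or completes a token of the target configuration and stops in a secret state.

All intermediate states are non-secret. Let $S$ be the set of secret states and $\mathcal F=\{S\}$. By Theorem 2 and Lemma 4, a supervisor is a solution exactly when every configuration that has a secret token under supervision also has a non-secret token.

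A non-secret token of a non-accepting configuration requires $go$ to be enabled in the branch of the rule that applies to it. A secret token of its successor then cannot be prevented. By induction, a solution produces secret tokens of all configurations of the computation.

A rejecting configuration has no non-secret token, so there is no solution if the machine rejects. If the machine accepts, enable $go$ after just one run for each step of the computation. This is a finite-state solution. Both versions of the problem are therefore undecidable.

### C. Two Independent Events

It remains to treat $\Gamma=\{a,c\}$ with $a,c$ independent and $O=\{a\}$. Here $v\sqsubseteq u$ means $|v|_a=|u|_a$ and $|v|_c\le|u|_c$. We show that the least number of $c$'s, as a function of the number of $a$'s, can be taken to have ultimately periodic increments whenever it is everywhere finite.

A *node* $(x,j,k)$ consists of a state and a point $(j,k)$ that counts the $a$'s and $c$'s. We call $j$ its *level*. Paths of $G_1$ induce paths of nodes, and the initial nodes are $(x,0,0)$ with $x\in X_{\mathrm{in},1}$.

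Let $f:\mathbb N\to\mathbb N\cup\{\infty\}$. A node has *height* $k-f(j)$. It is *above* $f$ if $k\ge f(j)$, and *on* $f$ if $k=f(j)$. It is *$f$-safe* if every node reachable from it by uncontrollable events, including itself, is above $f$. An *$f$-path* starts at an initial node and visits only $f$-safe nodes.

**Definition 5.** The function $f$ is *valid* if all initial nodes are $f$-safe and, for every $j$ with $f(j)<\infty$ and every $S\in\mathcal F$, some $f$-path ends at a node $(x,j,f(j))$ with $x\notin S$. We call such a path a *witness*.

**Lemma 5.** A solution exists if and only if a valid function exists.

*Proof.* Given a solution, let $f(j)$ be the least number of $c$'s in a supervised run with $j$ occurrences of $a$, or $\infty$ if there is no such run. Supervised runs are $f$-paths. Theorem 2, applied to a run attaining the minimum, supplies the witnesses.

Given a valid $f$, disable exactly the controllable events that lead to nodes that are not $f$-safe. The supervised runs are the $f$-paths. Each is explained by the witnesses of its level, so Theorem 2 applies. ∎

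**Lemma 6.** If a valid function exists, then some valid function is either eventually $\infty$, or is finite and satisfies $f(j+p)=f(j)+q$ for some $p\ge1$, $q\ge0$ and all large $j$.

*Proof.* A valid function has $f(0)=0$. It is nondecreasing, since a witness passes through all lower levels. Lowering a function preserves safety, so the pointwise minimum $f$ of all valid functions is valid. We may assume that $f$ is finite everywhere.

Let $W$ be the set of nodes on $f$-paths, and let $Y$ be the set of their states. Both sets are closed under uncontrollable transitions. Put $N=|X_1|$ and $M=(N^2)!$.

The *vector* of a cycle of $G_1$ counts its $a$'s and $c$'s. A nonzero vector $(j,k)$ has *slope* $k/j\in[0,\infty]$. Every path decomposes into simple cycles and a path with fewer than $N$ steps.

For $\sigma\ge0$, put $g_\sigma(j)=f(j)-\sigma j$. Call $\sigma$ *low* if the drops $g_\sigma(i)-g_\sigma(j)$, for $i\le j$, are bounded above. The number $0$ is low, and so is every nonnegative number below a low one.

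Suppose an uncontrollable simple cycle through $Y$ has finite slope $\sigma$. Repeating it from a node of $W$ shows that $g_\sigma$ is bounded above. If $\lambda$ is low, then $g_\lambda$ is bounded below. Therefore
$$\sigma\ge\lambda,\quad\text{and }\sigma=\lambda\text{ only if }g_\lambda\text{ is bounded}. \tag{2}$$

*Step 1: some positive integer is not low.* Suppose all are low. Then the increments of $f$ are unbounded. Finite slopes of simple cycles are less than $N$, so by (2) an uncontrollable path from $Y$ has fewer than $N$ occurrences of $a$.

Let $C_0$ bound the drops of $g_N$. Choose $j$ for which $J=f(j+1)-f(j)$ is sufficiently large in terms of $C_0$ and $N$. Let $\tilde f$ equal $f$ up to level $j$ and $f-M$ afterwards. We show that $\tilde f$ is valid, contradicting minimality. Only the witnesses for levels beyond $j$ need to be changed.

Put $\psi(i,k)=k-f(j)-N(i-j)$. A point of level at most $j$ with $\psi\ge C_0$ is above $f$. A witness for a level beyond $j$ starts with $\psi\le C_0$, and its last node of level $j$ has $\psi\ge J$. Take the maximal subpath that ends at this node and on which $\psi\ge C_0+M+N^2$. Along it, $\psi$ rises by some $\rho\geq J-C_0-M-N^2-1$.

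The rise $\rho$ is the number of $c$'s minus $N$ times the number of $a$'s. Cutting at the $a$'s, we find at least $\rho/N-1$ disjoint $a$-free segments with $N$ occurrences of $c$ each. For large $J$, there are at least $NM$ of them. Each contains a closed subpath with between $1$ and $N$ occurrences of $c$. So $M$ of these closed subpaths have the same number $d$ of $c$'s. Delete $M/d$ of them.

The new path ends exactly $M$ lower, and no node is lowered by more than $M$. Consider an uncontrollable descendant of a lowered node. If its level exceeds $j$, it is at most $M$ below a node above $f$, so it is above $\tilde f$. Otherwise it is reached with fewer than $N$ occurrences of $a$ from a node with $\psi\ge C_0+N^2$, so it is above $f$. The new path is therefore a witness for $\tilde f$.

*Step 2: choice of the period.* Consider the finite set consisting of $0$, an integer that is not low, and the finite slopes of simple cycles. It has consecutive elements $\lambda<\theta$ such that $\lambda$ is low and $\theta$ is not. Every simple cycle with nonzero vector is *flat* (slope at most $\lambda$) or *steep* (slope at least $\theta$).

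Let $C$ bound the drops of $g_\lambda$. If $g_\lambda$ is bounded, let $C$ bound all its differences. Put $\kappa=1+\theta$ and $R=C+4N\kappa$. We claim that there are levels $m<m'$ with the following properties, where $t=(p,q)=(m'-m,\,f(m')-f(m))$.

- (a) $g_\theta(j)\le g_\theta(m)$ for $m\le j\le m'$.
- (b) $g_\lambda(m')\ge g_\lambda(m)$, with equality if $g_\lambda$ is bounded.
- (c) $M$ divides $p$ and $q$.
- (d) A node $z$ of level $m$ and height in $[0,R]$ belongs to $W$ exactly when $z+t$ does.

The function $g_\theta$ has arbitrarily large drops and decreases by at most $\theta$ per level. Hence a suitable interval $[i,j]$ contains arbitrarily many levels $l$ with $g_\theta(l)=\max_{[l,j]}g_\theta$. Any two of them satisfy (a). By the pigeonhole principle, arbitrarily many of them also satisfy (c) and (d) pairwise. Since $\lambda$ is rational and low, $g_\lambda$ cannot decrease strictly along an arbitrarily long list of levels. If it is bounded, it takes finitely many values. This gives (b).

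Define $f'(j)=f(j)$ for $j\le m'$, and $f'(j+p)=f'(j)+q$ for $j\ge m$. At levels at least $m$, being above $f'$ and being $f'$-safe are invariant under translation by $t$. We show that $f'$ is valid.

*Step 3: safety.* Put
$$\varphi_\sigma(j,k)=k-f(m)-\sigma(j-m),\qquad \varphi=\min\{\varphi_\lambda,\varphi_\theta\}.$$
Thus $\varphi=\varphi_\lambda$ up to level $m$, and $\varphi=\varphi_\theta$ from level $m$ on. One transition changes each of these three functions by at most $\kappa$. Adding a steep vector, or subtracting a flat vector, does not decrease $\varphi$.

For every integer $r\ge0$, each point $z$ on $f'$ satisfies $\varphi(z-rt)\le C$. Indeed, from level $m+rp$ on, (a) gives $\varphi_\theta(z-rt)\le0$. Before that level, (b) and the choice of $C$ give $\varphi_\lambda(z-rt)\le C$. If $g_\lambda$ is bounded, then moreover $\varphi_\lambda$ is invariant under $t$ and is at most $C$ on all of $f'$. We deduce the following.

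> (A) A node $z$ with state in $Y$ and $\varphi(z-rt)\ge C+N\kappa$ for some $r\ge0$ is $f'$-safe.

To see this, decompose an uncontrollable path from $z$ to a node $z'$. If $g_\lambda$ is unbounded, its nonzero cycles are steep by (2), so $\varphi(z'-rt)\ge C$. If $g_\lambda$ is bounded, they have slope at least $\lambda$, so $\varphi_\lambda(z')\ge C$. In both cases $z'$ is above $f'$.

> (B) Every node of $W$ of level at most $m'$ is $f'$-safe.

We show that every uncontrollable path from such a node ends above $f'$, by induction on its final level. The path stays in $W$, which settles final levels up to $m'$. Otherwise it passes through a node $z\in W$ of level $m'$. If the height of $z$ exceeds $R$, apply (A) with $r=1$. If not, then $z-t\in W$ by (d), and the induction hypothesis applies to the rest of the path translated by $-t$.

By (B), the initial nodes are $f'$-safe, and the old witnesses serve for all levels up to $m'$.

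*Step 4: witnesses for later levels.* Call an $f'$-path *anchored* if its states are in $Y$, it ends on $f'$, and it passes through a node $z_0\in W$ of level $m$. The witnesses for levels in $[m,m']$ are anchored. It suffices to show that if an anchored path ends at $z$, then $f'$-paths reach $z+rt$ for all $r\ge1$.

Suppose the height of $z_0$ is at most $R$. By (d), some $f$-path reaches $z_0+t$, and by (B) it is an $f'$-path. Append the part of the given path after $z_0$, translated by $t$. This is an anchored path to $z+t$. Repeating the argument, we either reach every $z+rt$ or arrive at an anchored path whose $z_0$ has height greater than $R$.

Consider such a path, and again call its end $z$. We have $\varphi(z_0)>R$, while $\varphi\le C$ at both ends of the path. Take the maximal subpath around $z_0$ on which $\varphi\ge C+2N\kappa$. Its part before $z_0$ raises $\varphi_\lambda$ by more than $N\kappa$, so its decomposition contains a steep simple cycle, with vector $v_+$. Its part after $z_0$ lowers $\varphi_\theta$ by more than $N\kappa$, so its decomposition contains a flat simple cycle, with vector $v_-$.

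By (a) and (b), the slope of $t$ lies in $[\lambda,\theta]$. Hence $t=e_+v_++e_-v_-$ with $e_+,e_-\ge0$. The determinant of $v_+,v_-$ is nonzero and has absolute value at most $N^2$. By (c) and Cramer's rule, $e_+$ and $e_-$ are integers.

Insert $re_+$ copies of the steep cycle at a node of the first part whose state lies on that cycle. Insert $re_-$ copies of the flat cycle in the second part in the same way. The new path ends at $z+rt$, and all its states are in $Y$. Its nodes are $f'$-safe for the following reasons.

- Nodes before the first insertion are unchanged.
- From the first insertion up to the second, each node is within $N$ steps of a node of the subpath plus a nonnegative multiple of $v_+$. So $\varphi\ge C+N\kappa$ there, and (A) applies.
- For a node $z'$ of the second insertion, $z'-rt$ is within $N$ steps of a node of the subpath minus a nonnegative multiple of $v_-$. Again (A) applies.
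- The remaining nodes are translates by $rt$ of $f'$-safe nodes of level at least $m$.

Thus $f'$ is valid. ∎

We finish the proof of Theorem 4 by running two procedures in parallel.

The first enumerates the nondecreasing functions of the forms in Lemma 6 and tests their validity. For such a function, the levels with finite value fall into finitely many phases, and the change of height along a transition depends only on the transition and the phase. A node is safe exactly when its height reaches a threshold determined by its state and phase. These thresholds are computed by shortest paths. A threshold is infinite if uncontrollable events can reach a level with value $\infty$ or an uncontrollable cycle that lowers the height.

The $f$-paths are therefore the runs of a one-counter automaton whose counter is the height. By Parikh's theorem [23], the set of levels that have a witness for a given $S$ is effectively ultimately periodic. So validity is decidable. By Lemmas 5 and 6, the first procedure halts exactly when a solution exists.

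For the second procedure, note that a solution exists exactly when some set $V$ of nodes has the following properties.

- $V$ contains the initial nodes and is closed under uncontrollable transitions.
- Each node of $V$ is reachable inside $V$ from an initial node.
- For each $(x,j,k)\in V$ and $S\in\mathcal F$, there is $(x',j,k')\in V$ with $k'\le k$ and $x'\notin S$.

The nodes reached under a solution form such a set. Conversely, enabling exactly the transitions into $V$ gives a solution. These properties form a computable list of finite propositional constraints on the statements "$z\in V$". By compactness, if the list is unsatisfiable, then so is a finite initial part. The second procedure searches for such a part.

Exactly one of the two procedures halts. This completes the proof of Theorem 4. ∎

**Remark 4.** The two boundaries differ. For $\Sigma_1=\{a,c,d\}$, $\Sigma_2=\{c\}$, $\Sigma_3=\{d\}$ and $\Sigma_{obs}=\{a\}$, local verification is in PSPACE, while local enforcement is undecidable. If $G_2$ and $G_3$ each receive a private observable event, then $O=\Gamma$, and enforcement is in EXPTIME.

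## VII. Conclusions

We characterized the CSO and ISO guarantees that one component can give when the other components are known only by their event sets. The characterization needs no assumption on shared events. We then determined all architectures for which these guarantees can be verified, and all for which CSO enforcement by a fully observing, publicly known local supervisor is decidable.

Our procedure for two independent events gives no complexity bound. Other open questions concern supervisors with partial observation and environments that are known to satisfy behavioral assumptions, such as never blocking certain events.

## References

[1] L. Mazaré, "Using unification for opacity properties," *Proc. WITS*, 2004.

[2] J. W. Bryans, M. Koutny, L. Mazaré, and P. Y. A. Ryan, "Opacity generalised to transition systems," *Int. J. Information Security*, vol. 7, 2008.

[3] X. Yin, "Opacity in discrete event systems: A perspective and overview," arXiv:2602.22713, 2026.

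[4] T. Masopust and X. Yin, "Complexity of detectability, opacity and A-diagnosability for modular discrete event systems," *Automatica*, vol. 101, 2019.

[5] S. Mohajerani and S. Lafortune, "Transforming opacity verification to nonblocking verification in modular systems," arXiv:1904.06242, 2019.

[6] M. Noori-Hosseini, B. Lennartson, and C. Hadjicostis, "Incremental observer reduction applied to opacity verification and synthesis," arXiv:1812.08083, 2018.

[7] A. Saboori and C. N. Hadjicostis, "Reduced-complexity verification for initial-state opacity in modular discrete event systems," *Proc. WODES*, 2010.

[8] G. Zinck, L. Ricker, H. Marchand, and L. Hélouët, "Enforcing opacity in modular systems," *Proc. IFAC World Congress*, 2020.

[9] S. Pruekprasert and K. Cai, "Local opacity verification for distributed discrete event systems," arXiv:2112.10416, 2021.

[10] J. T. Wittbold and D. M. Johnson, "Information flow in nondeterministic systems," *Proc. IEEE Symp. Security and Privacy*, 1990.

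[11] R. Focardi and R. Gorrieri, "A classification of security properties for process algebras," *J. Computer Security*, vol. 3, 1995.

[12] S. Tripakis, "Undecidable problems of decentralized observation and control on regular languages," *Information Processing Letters*, vol. 90, 2004.

[13] L. Lin, A. Stefanescu, and R. Su, "On distributed and parameterized supervisor synthesis problems," *IEEE Trans. Automatic Control*, vol. 61, 2016.

[14] IJ. J. Aalbersberg and H. J. Hoogeboom, "Characterizations of the decidability of some problems for regular trace languages," *Mathematical Systems Theory*, vol. 22, pp. 1–19, 1989.

[15] IJ. J. Aalbersberg and E. Welzl, "Trace languages defined by regular string languages," *RAIRO Informatique Théorique et Applications*, vol. 20, pp. 103–119, 1986.

[16] J. Dubreil, P. Darondeau, and H. Marchand, "Supervisory control for opacity," *IEEE Trans. Automatic Control*, vol. 55, 2010.

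[17] E. Kopczyński and A. W. To, "Parikh images of grammars: Complexity and applications," *Proc. LICS*, 2010. See also E. Kopczyński, arXiv:1501.04245.

[18] D. T. Huynh, "The complexity of equivalence problems for commutative grammars," *Information and Control*, vol. 66, 1985.

[19] C. Haase and P. Hofman, "Tightening the complexity of equivalence problems for commutative grammars," *Proc. STACS*, 2016, arXiv:1506.07774.

[20] D. Krob, "The equality problem for rational series with multiplicities in the tropical semiring is undecidable," *Int. J. Algebra and Computation*, vol. 4, 1994.

[21] S. Almagor, U. Boker, and O. Kupferman, "What's decidable about weighted automata?" *Proc. ATVA*, 2011.

[22] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[23] R. J. Parikh, "On context-free languages," *J. ACM*, vol. 13, 1966.
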